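# Local Convex Models with Bounded ℓ∞-Error: Lower Bounds for Quantization Noise Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** Fully smoothed ℓ₁-TV models change every image by at most a prescribed amount $b$. We ask how much quantization noise a model with this property can remove. We admit every regularizer that is a sum of convex terms on $R\times R$ windows and is minimal on constant images. The error bound is assumed only for digital images with $L$ gray values, where $1/2\le b\le L/32$.

Consider a slowly varying scene whose false contours are $W\ge 2R$ pixels apart. For the quadratic data term and three smoothed ℓ₁ data terms, the mean square error decreases by at most $54\,bR/W$. For ℓ_p data terms with $p>2$ and fixed $R$, it decreases by $O(bW^{-1/(p-1)})$. Explicit models attain both orders on ramps. If $b=1/2$, $p\ge2$, $W/R\to\infty$ and $p/\ln(W/R)\to\gamma$, the smallest maximal restoration error on these ramps tends to $\frac12(1-\exp(-1/\gamma))$.

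**Keywords** Smoothed ℓ₁-TV model · Quantization noise · ℓ∞ error · Convex regularization · Lower bounds

## 1 Introduction

In [1], Baus, Nikolova and Steidl proved that the minimizer $\hat u$ of a fully smoothed ℓ₁-TV functional satisfies $\|\hat u-f\|_\infty\le b$, with an explicit $b$ that does not depend on the image $f$. For $b=1/2$ no two gray levels of a digital image are reversed, which is what exact histogram specification needs [9, 10]. The method was motivated by the idea that $\hat u$ also undoes part of the quantization. Accordingly, [1] ends by proposing quantization noise reduction as an application, and by asking about better potential functions and about rotation invariant TV.

One might hope that a better regularizer, or a sharper error analysis using the integrality of $f$, would give both a small $b$ and the removal of false contours. We show that neither does, as long as the regularizer is convex, local and minimal on constants, and the data term is one of those in [1] with a fixed exponent. The error bound itself forces the model to leave wide plateaus almost unchanged. We determine the resulting trade-off between $b$, the window size $R$, the plateau width $W$ and the steepness of the data term. For the quadratic data term and scenes that use most of the gray scale, order preservation alone is already an obstruction.

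The closest earlier results concern TV itself. Strong and Chan [11] related the change of a constant region to the ratio of its perimeter to its area. For anisotropic TV with weight $\lambda$ and quadratic data term, a recent theorem of Zhang [12, Theorem 3.1] bounds the change on a constant $m\times m$ square by $4\lambda/m$. Chatterjee and Ghoshal [4] give pointwise formulae for graph TV with general convex data terms. These arguments work with level sets, and part of the underlying structure is lost already for discrete isotropic TV [8]. We need no level sets, comparison principle, homogeneity or translation invariance, and we assume no Lipschitz constant. The necessary control of the regularizer is derived from its behavior on digital images. The use of ℓ_p data terms with large $p$ against quantization noise is known from compressed sensing [7].

Section 2 introduces the models. In Sect. 3 we bound the correction $\hat u-f$ in the flat regions of an arbitrary digital image. Section 4 contains the lower bounds for the restoration error, and Sect. 5 gives models that attain them. Section 6 lists open questions.

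## 2 Local Convex Models

Let $\Omega\subset\mathbb Z^2$ be a rectangle with $n$ pixels. Distances $|x-y|$ between pixels are taken in the maximum norm. An image is *digital* if its values lie in $\{0,\dots,L-1\}$. We study the minimizer $\hat u$ of

$$J(u,f):=\sum_{x\in\Omega}\psi\big(u[x]-f[x]\big)+\Phi(u),\tag{1}$$

where the regularization parameter is included in $\Phi$. We call $e:=\hat u-f$ the *correction*. Fix an integer $R\ge2$ and real numbers $\alpha\ge1$ and $b\in[\frac12,\frac L{32}]$. Put $p:=\alpha+1$ and $q:=1+1/\alpha$. We use the following assumptions.

**H0** $\psi$ is even and continuously differentiable, and $\psi'$ is strictly increasing.

**H1** $\psi'(t)\ge\psi'(b)\,(t/b)^\alpha$ for $0\le t\le b$.

**H2** $\Phi$ does not depend on $f$. It is a finite sum of real-valued convex functions, each depending only on the pixels in some $R\times R$ window.

**H3** Every constant image minimizes $\Phi$.

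**H4** $\|\hat u-f\|_\infty\le b$ for every digital image $f$.

By H0, H2 and H3, the minimizer exists and is unique. Table 1 lists the data terms of [1]. H1 holds with $\alpha=1$ whenever $\psi'$ is concave on $[0,\infty)$.

**Table 1** Data terms with parameter $\alpha_1>0$, and an exponent $\alpha$ for H1

| | $\psi(t)$ | $t/\psi'(t)$ for $t>0$ | $\alpha$ |
|---|---|---|---|
| Θ1 | $\sqrt{t^2+\alpha_1}$ | $\sqrt{t^2+\alpha_1}$ | 1 |
| Θ2 | $\lvert t\rvert-\alpha_1\ln(1+\lvert t\rvert/\alpha_1)$ | $\alpha_1+t$ | 1 |
| Θ3 | $\alpha_1\ln\cosh(t/\alpha_1)$ | $t\coth(t/\alpha_1)$ | 1 |
| power | $\lvert t\rvert^{\alpha_1+1}/(\alpha_1+1)$ | $t^{1-\alpha_1}$ | $\max\{1,\alpha_1\}$ |

*Remark 1* H2 and H3 hold for the regularizers of [1], for isotropic and higher order TV with or without smoothing, and for even convex penalties on the responses of zero-mean filters of size $R$. The last class includes wavelet frame penalties and learned ridge regularizers [6] with such potentials. Regularizers defined by minimizing over an auxiliary image, such as infimal convolutions, need not satisfy H2.

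We call the nonempty sets $\Omega\cap(Rk+\{0,\dots,2R-1\}^2)$, indexed by $k\in\mathbb Z^2$, *blocks*. A block $B$ has $|B|\le4R^2$ pixels. Every pixel lies in four blocks, and every $R\times R$ window lies in some block.

**Lemma 1** *Let H2 and H3 hold. Up to an additive constant, $\Phi=\sum_B\Phi_B$, where $\Phi_B\ge0$ is convex, depends only on the pixels in $B$, vanishes on constants and is invariant under adding constants. Every $z\in\partial\Phi_B(v)$ is supported in $B$ and satisfies*

$$\sum_x z[x]=0,\qquad \langle z,v\rangle\ge\Phi_B(v)\ge0.\tag{2}$$

*Proof* Assign each term to a block containing its window, and let $\Phi_B$ be the sum of the terms assigned to $B$. Since $0\in\partial\Phi(0)$, there are $a_B\in\partial\Phi_B(0)$ with $\sum_Ba_B=0$. Replace $\Phi_B(u)$ by $\Phi_B(u)-\Phi_B(0)-\langle a_B,u\rangle\ge0$. By H3 the sum of these functions vanishes on constants, hence so does each of them.

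For $z\in\partial\Phi_B(v)$ and every constant $c$ we now have $0\ge\Phi_B(v)+\langle z,c-v\rangle$. This gives (2). As all subgradients have sum zero, $\Phi_B$ is invariant under adding constants. □

With $\sigma:=\psi'(e)$, the optimality condition reads

$$\sigma=-\sum_B z_B,\qquad z_B\in\partial\Phi_B(\hat u).\tag{3}$$

In the proofs of Lemma 2 and Theorems 1 and 2 we divide $J$ by $\psi'(b)$, so that $\psi'(b)=1$. For digital $f$, H1 and H4 then give, at every pixel,

$$|\sigma|\le1,\qquad \sigma e\ge b\,|e/b|^p.\tag{4}$$

## 3 Bounds for the Correction in Flat Regions

H4 concerns finitely many inputs and does not directly bound the individual $z_B$. The next lemma extracts such bounds by testing the model on three-valued images. The iteration in its proof is in the spirit of Gehring's lemma [5]. We write $\|v\|_{p,B}$ for the ℓ_p-norm of $v$ on $B$.

**Lemma 2** *Let H0–H4 hold, and let $|v|\le2b$ on a block $B$. Then*

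(i) *$\|z\|_1\le\frac43|B|$ for all $z\in\partial\Phi_B(v)$;*

(ii) *$\Phi_B(v)\le\Lambda|B|^{1/q}\|v\|_{p,B}$, where $\Lambda:=7R^{72b/L}$.*

*Proof* Let $K:=\lfloor(L-1)/2\rfloor$. From $\frac12\le b\le\frac L{32}$ we get $K\ge L/2-2b\ge14b$ and $K-3b\ge L/3$. Fix $z\in\partial\Phi_B(v)$, and set for $\lambda\ge1$

$$T(\lambda):=\sum_x\big(|z[x]|-\lambda\big)_+,\qquad S(\lambda):=\sum_x\min\{|z[x]|,\lambda\}^q.$$

Put $y:=K\operatorname{sign}z$ where $|z|>\lambda$, and $y:=0$ elsewhere. The image $K+y$ is digital. Let $\hat u$, $e$ and $\sigma$ belong to this image. By (2)–(4),

$$\Phi(\hat u)\le-\langle\sigma,y+e\rangle\le\|y\|_1-b\sum_x t[x]^p,\qquad t:=|e|/b\le1.$$

Moreover,

$$\Phi_B(v)+\langle z,y+e-v\rangle\le\Phi_B(\hat u)\le\lambda\Phi(\hat u).$$

Since $\langle z,y\rangle-\lambda\|y\|_1=KT(\lambda)$, these two inequalities give

$$\Phi_B(v)+KT(\lambda)\le\langle z,v\rangle+b\sum_x t[x]\big(|z[x]|-\lambda t[x]^\alpha\big).$$

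A summand is positive only if $t[x]\le(|z[x]|/\lambda)^{1/\alpha}$. It is therefore at most $|z[x]|\min\{1,(|z[x]|/\lambda)^{1/\alpha}\}$. These numbers add up to $T(\lambda)+\lambda^{-1/\alpha}S(\lambda)$. Hence

$$\Phi_B(v)+(K-b)T(\lambda)\le\langle z,v\rangle+b\lambda^{-1/\alpha}S(\lambda).\tag{5}$$

(i) Take $\lambda=1$ and use $T(1)\ge\|z\|_1-|B|$, $S(1)\le|B|$ and $\langle z,v\rangle\le2b\|z\|_1$. We obtain $(K-3b)\|z\|_1\le K|B|$, and $K/(K-3b)\le14/11<4/3$.

(ii) Hölder's inequality gives $\langle z,v\rangle\le S(\lambda)^{1/q}\|v\|_{p,B}+2bT(\lambda)$. Let $j\ge0$ be the smallest integer with

$$\Phi_B(v)\le S(2^j)^{1/q}\|v\|_{p,B}.\tag{6}$$

It exists by (2), because $T(\lambda)=0$ for large $\lambda$. For $\lambda=2^i$ with $0\le i<j$, inequality (5) yields $(K-3b)T(\lambda)\le b\lambda^{-1/\alpha}S(\lambda)$. Consequently,

$$S(2\lambda)-S(\lambda)\le q(2\lambda)^{1/\alpha}T(\lambda)\le4\lambda^{1/\alpha}T(\lambda)\le\varepsilon S(\lambda),\qquad\varepsilon:=\frac{12b}L\le\frac38.$$

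Thus $S(2^i)\le(1+\varepsilon)^i|B|$ for $0\le i\le j$.

If $j\ge1$, then $S(2^j)>S(2^{j-1})$, so some $|z[x]|$ exceeds $2^{j-1}$. Since $1+\varepsilon\le\sqrt2$, it follows that

$$2^{j-1}\le S(2^{j-1})\le2^{(j-1)/2}|B|.$$

In all cases $j\le1+2\log_2|B|$. Therefore

$$(1+\varepsilon)^j\le\sqrt2\,(4R^2)^{3\varepsilon}\le7R^{6\varepsilon}=\Lambda,$$

and (6) proves the claim. □

To measure flatness, let $\delta[x]$ be the distance from $x$ to the nearest pixel with a different gray value in $f$. This function is 1-Lipschitz if $f$ is not constant. Set

$$N_f(d):=\#\{x:\delta[x]\le d\},\qquad R_*:=R^{1+72b/L}.$$

**Theorem 1** *Let H0–H4 hold. For every digital image $f$ and every $s\in(0,1]$,*

$$\#\big\{x:|\hat u[x]-f[x]|>sb\big\}\le3\,N_f\big(250R_*s^{-\alpha}\big).$$

*Proof* If $f$ is constant, then $\hat u=f$. Otherwise we use a cutoff argument of the kind known for elliptic equations with absorption [2]. Put

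$$\omega:=\frac{s^\alpha}{16\Lambda},\qquad D:=\frac{2R}\omega,\qquad h:=\min\Big\{1,\frac{(\delta-2R)_+}D\Big\}.$$

Then $d:=D+4R\le250R_*s^{-\alpha}$. Define

$$E:=\sum_xh[x]^2|e[x]/b|^p,\qquad h_B:=\min_Bh,\qquad t_B:=|B|^{-1/p}\|e/b\|_{p,B}\le1.$$

By (3) and (4),

$$bE\le-\sum_B\langle z_B,h^2e\rangle.\tag{7}$$

If $f$ is not constant on $B$, then $h=0$ on $B$, and the block contributes nothing.

Let $f$ be constant on $B$. On $B$ write $h^2=h_B^2+o_B\vartheta$, where $o_B$ is the oscillation of $h^2$ on $B$ and $0\le\vartheta\le1$. Since $h$ varies by at most $\omega$ on $B$, we have $o_B\le2\omega h_B+\omega^2$. Lemma 1 gives $z_B\in\partial\Phi_B(e)$ and $\langle z_B,e\rangle\ge0$. By Lemma 2(ii),

$$-\langle z_B,\vartheta e\rangle\le\Phi_B\big((1-\vartheta)e\big)\le\Lambda|B|\,b\,t_B.$$

So the contribution of $B$ to (7) is at most $o_B\Lambda|B|bt_B$.

Let $\mathcal T$ be the family of blocks with $h_B<1$. The other blocks have $o_B=0$. All pixels of a block in $\mathcal T$ satisfy $\delta\le d$, so $\sum_{\mathcal T}|B|\le4N_f(d)$. From (7) we obtain

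$$E\le\frac18\sum_{B\in\mathcal T}|B|\big(s^\alpha h_Bt_B+s^{2\alpha}\big).$$

Here $s^{2\alpha}\le s^p$. We also have $s^\alpha h_Bt_B\le h_B^2t_B^p+s^p$. This is clear if $h_Bt_B\le s$. Otherwise $t_B>s$, and so $s^\alpha\le(h_Bt_B)t_B^{\alpha-1}$.

Since $\sum_B|B|h_B^2t_B^p\le4E$, we arrive at $E\le\frac12E+s^pN_f(d)$. As $h=1$ where $\delta>d$, at most $E/s^p\le2N_f(d)$ of those pixels have $|e|>sb$. Adding the $N_f(d)$ remaining pixels finishes the proof. □

Two comments are in order.

- The bound $b$ improves itself. Outside a set comparable in size to the $d$-neighborhood of the contours, the correction is $O(b(R_*/d)^{1/\alpha})$. The heights of the jumps play no role.
- For 8-bit images and $b=1/2$ we have $R_*\le R^{1.15}$. If $L\ge b\ln R$, then $R_*=O(R)$.

## 4 Lower Bounds for the Restoration Error

Let $g:\Omega\to[0,L-1]$ be a real-valued image, let $f$ be its rounding to the nearest integers, and put $r:=g-f$. We call $g$ a *scene of width* $W$ if

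$$|g[x]-g[y]|\le\frac{|x-y|}W\quad\text{for all }x,y,\qquad N_f(d)\le\frac{2dn}W\quad\text{for all }d>0.\tag{8}$$

The second condition excludes scenes that hover around a rounding threshold. It follows from the first one on average over a uniformly distributed gray value offset, because $\delta[x]\le d$ forces $g[x]$ to lie within $d/W$ of a half-integer.

The *gain* of the model is

$$\Delta:=\frac1n\|f-g\|_2^2-\frac1n\|\hat u-g\|_2^2.$$

For equidistributed rounding errors, perfect restoration means $\Delta=1/12$. Since $|r|\le\frac12$,

$$n\Delta\le2\langle e,r\rangle\le\|e\|_1.\tag{9}$$

Let $W\ge2R$ and write $\operatorname{osc}_B:=\max_B-\min_B$. Then $\operatorname{osc}_Bg<2R/W\le1$, so $\operatorname{osc}_Bf\le1$. Hence

$$\sum_B|B|\operatorname{osc}_Bf\le4N_f(2R)\le\frac{16nR}W,\qquad\sum_B|B|\operatorname{osc}_Br\le\frac{24nR}W.\tag{10}$$

Finally, (2) and (3) give for every image $y$

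$$|\langle\sigma,y\rangle|\le\frac12\sum_B\|z_B\|_1\operatorname{osc}_By.\tag{11}$$

**Theorem 2** *Let H0–H4 hold, and let $g$ be a scene of width $W\ge2R$.*

(i) *If $\psi$ is quadratic or one of Θ1, Θ2, Θ3, with any $\alpha_1>0$, then $\Delta\le54\,bR/W$.*

(ii) *If $\alpha>1$, then*
$$\Delta\le\frac1n\|\hat u-f\|_1\le\frac\alpha{\alpha-1}\,b\Big(\frac{1500R_*}W\Big)^{1/\alpha}.$$

(iii) *For every $\alpha\ge1$ we have $\frac1n\sum_x|e[x]/b|^p\le22R/W$, and hence $\Delta\le b\,(22R/W)^{1/p}$.*

*Proof* On each block, $\hat u$ differs from a constant by at most $b+\frac12\le2b$. Lemma 2(i) therefore gives $\|z_B\|_1\le\frac43|B|$. By (2) and (3), $\langle\sigma,\hat u\rangle\le0$. With (10) and (11) we get

$$\langle\sigma,e\rangle\le-\langle\sigma,f\rangle\le\frac{11nR}W,\qquad|\langle\sigma,r\rangle|\le\frac{16nR}W.\tag{12}$$

(i) The third column of Table 1 shows that there is $\mu\ge0$ such that the normalized $\psi$ satisfies

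$$\mu\le t/\psi'(t)\le\mu+t\qquad\text{for }t>0.$$

For Θ1–Θ3 we use here that the normalizing factor $\psi'(b)$ is less than one, and for Θ3 that $1\le t\coth t\le1+t$. Taking $t=b$ gives $\mu\le b$. It follows that $|e-\mu\sigma|\le\sigma e$ at every pixel. By (9) and (12),

$$n\Delta\le2b|\langle\sigma,r\rangle|+\langle\sigma,e\rangle\le(32b+11)\frac{nR}W\le\frac{54\,bnR}W.$$

(ii) Put $A:=1500R_*/W$. By Theorem 1 and (8),

$$\frac1n\|e\|_1\le b\int_0^\infty\min\{1,As^{-\alpha}\}\,ds=\frac\alpha{\alpha-1}\,bA^{1/\alpha}.$$

(iii) The first claim follows from (4), (12) and $b\ge\frac12$. The second follows from (9) and Hölder's inequality. □

The theorem restricts the design of a model in two ways.

- Part (i) is a lower bound for the error studied in [1]. Let $L\ge16$. Suppose that a model with one of these data terms satisfies H2 and H3 and has gain $\Delta$ on a single scene of width $W\ge2R$. Then its largest error $b^*$ on digital images satisfies
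$$\max\{b^*,\tfrac12\}\ge\min\Big\{\frac L{32},\frac{\Delta W}{54R}\Big\}.$$
- By part (iii), a fixed positive gain with fixed $b$ requires $p$ to grow at least like $\ln(W/R)$.

In [1] the choice $b=1/2$ serves to preserve the order of the gray levels. We call a model *order preserving* if $f[x]<f[y]$ implies $\hat u[x]\le\hat u[y]$ for all digital $f$ and all pixels $x,y$. For the quadratic data term this property can replace H4.

**Theorem 3** *Let $\psi(t)=t^2/2$, let H2 and H3 hold, and let the model be order preserving. Assume $L\ge64$ and $n\ge10^4R^2$. Let $g$ be a scene of width $W\ge2R$ such that each of the sets $\{1\le f\le L/3\}$ and $\{2L/3\le f\le L-2\}$ has at least $n/4$ pixels. Then $\Delta\le108\,LR/W$.*

*Proof* Here $\sigma=e$. We may assume $\Delta>0$, so that $\|e\|_2\le2\|r\|_2\le\sqrt n$. Fix a block $B$. Let $f'$ equal $L-1$ where $z_B<0$, zero on the rest of $B$, and $f$ outside $B$. Mark the quantities belonging to $f'$ by primes. By (3),

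$$\sum_C\langle z_C'-z_C,\hat u'-\hat u\rangle=\langle e-e',f'-f\rangle-\|e-e'\|_2^2\le\frac{L^2|B|}4,\tag{13}$$

where $C$ runs over all blocks. Each summand is nonnegative by convexity. Hence $\|e-e'\|_2\le\|f'-f\|_2\le2RL$, and

$$\|e'\|_2\le\Big(\frac1{64}+\frac1{50}\Big)L\sqrt n.$$

So fewer than $n/8$ pixels have $|e'|>L/9$. Since $|B|<n/8$, each of the two sets in the statement contains a pixel outside $B$ with $|e'|\le L/9$.

By order preservation, $\hat u'\ge5L/9$ where $z_B<0$, and $\hat u'\le4L/9$ on the rest of $B$. As $z_B$ has sum zero, this gives $-\langle z_B,\hat u'\rangle\ge\frac L{18}\|z_B\|_1$. Furthermore, by (2),

$$\langle z_B',\hat u'-\hat u\rangle\ge\Phi_B(\hat u')-\Phi_B(\hat u)\ge-\langle z_B,\hat u\rangle.$$

The summand $C=B$ in (13) is therefore at least $\frac L{18}\|z_B\|_1$. We conclude that $\|z_B\|_1\le\frac92L|B|$ for every block. Now (9)–(11) give the claim. □

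## 5 Explicit Models Attaining the Bounds

Let $m\ge2$ be even, $W:=m(R-1)$ and $P\in\{1,\dots,L-1\}$. Let $\Omega$ have the columns $0\le x_1<PW$ and any number of rows. Consider the ramp

$$g[x]:=\frac{x_1+1/2}W.\tag{14}$$

Its rounding has $P$ jumps in each row, so $g$ is a scene of width $W$. Averaging $g$ over groups of $R-1$ columns gives

$$\tilde g[x]:=\frac1m\Big(\Big\lfloor\frac{x_1}{R-1}\Big\rfloor+\frac12\Big).$$

Since $m$ is even, $\tilde g$ has the same rounding $f$ as $g$. For $\theta\in(0,1]$ define

$$\Phi(u):=\beta\sum_{\{x,y\}}\varphi\big(u[x]-u[y]\big),\qquad\varphi(t):=\Big(|t|-\frac\theta m\Big)_+,\qquad\beta:=\sum_{j=0}^{m/2-1}\psi'\Big(\frac{\theta(j+1/2)}m\Big).\tag{15}$$

The first sum runs over the pairs of pixels at distance $R-1$ in a common row or column. Clearly H2 and H3 hold.

**Theorem 4** *Let H0 hold. For the ramp (14) and the regularizer (15), we have $\hat u=f+\theta(\tilde g-f)$, and*

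$$\Delta\ge\frac\theta{16},\qquad\|\hat u-g\|_\infty\le\frac{1-\theta}2+\frac1{2m}.$$

*Moreover, H4 holds in each of the following cases:*

(a) *$\psi(t)=|t|^p/p$ and $\theta=\min\{1,2b\,m^{-1/\alpha}\}$;*

(b) *$\psi$ is one of Θ1–Θ3 with $\alpha_1$ sufficiently large in terms of $b$, and $\theta=\min\{1,b/m\}$.*

*Proof* We verify the optimality condition for $u:=f+\theta(\tilde g-f)$. Its vertical differences vanish, and $0\in\partial\varphi(0)$. Each row splits into $R-1$ chains of pixels with spacing $R-1$. Number the pixels of a chain by $j=0,\dots,Pm-1$, and put

$$\zeta_j:=\frac1\beta\sum_{i\le j}\psi'(u_i-f_i).$$

It suffices to show that $\zeta_{Pm-1}=0$ and that $\zeta_j\in\partial\varphi(u_{j+1}-u_j)$ for all other $j$.

The sequence $u_j-f_j$ is $m$-periodic. It equals $\theta(j+\frac12)/m$ for $0\le j<m/2$, and then runs through the negatives of these values in reverse order. So in each period $\zeta_j$ rises to $1$ at $j\equiv m/2-1 \pmod m$ and returns to $0$ at $j\equiv m-1$.

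For $j\equiv m/2-1$ we have $u_{j+1}-u_j=\theta/m+1-\theta$, where $\partial\varphi$ contains $1$. All other differences equal $\theta/m$, where $\partial\varphi=[0,1]$. Hence $\hat u=u$.

The image $g-\tilde g$ is orthogonal to $\tilde g-f$ and is bounded by $1/(2m)$. This gives the ℓ∞ estimate and

$$\Delta=\frac{2\theta-\theta^2}n\|\tilde g-f\|_2^2=(2\theta-\theta^2)\,\frac{1-m^{-2}}{12}\ge\frac\theta{16}.$$

Each pixel lies in at most four pairs. As in [1, Theorem 1], the optimality condition therefore gives $|\psi'(e)|\le4\beta$ for every input. So H4 holds if $4\beta\le\psi'(b)$. In case (a), convexity of $t^\alpha$ yields

$$4\beta\le4\int_0^{m/2}\Big(\frac{\theta t}m\Big)^\alpha dt=\frac{2m}p\Big(\frac\theta2\Big)^\alpha\le b^\alpha.$$

In case (b), choose $\alpha_1$ so large that $\psi'(b)\ge\frac12b\,\psi''(0)$. Concavity of $\psi'$ then gives $4\beta\le\frac12\psi''(0)\theta m\le\psi'(b)$. □

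Note that $1/m\ge R/(2W)$. So Theorem 2(i) is sharp up to an absolute constant whenever $bR\le W$. Theorem 2(ii) has the exact exponent in $W$, and also the exact order in $R$ when $L\ge b\ln R$. When the exponent grows logarithmically, even the constant can be determined.

**Corollary 1** *Let $b=1/2$, $L\ge16$ and $\psi(t)=|t|^p/p$ with $p\ge2$. Consider ramps (14) with $m\to\infty$ and $p/\ln m\to\gamma\in[0,\infty]$, where $R$ may vary. Then*

$$\inf_\Phi\|\hat u-g\|_\infty\longrightarrow\frac12\big(1-\exp(-1/\gamma)\big),$$

*where the infimum is taken over all $\Phi$ satisfying H2–H4. The limit is read as $1/2$ for $\gamma=0$ and as $0$ for $\gamma=\infty$.*

*Proof* The upper estimate follows from Theorem 4(a), since $m^{-1/\alpha}\to\exp(-1/\gamma)$.

For the lower estimate let $\gamma<\infty$, and fix $s\in(\exp(-1/\gamma),1)$ and $\kappa\in(0,\frac12)$. By Theorem 2(iii), the fraction of pixels with $|e|>s/2$ is at most $44s^{-p}/m$. This tends to zero, uniformly in $\Phi$. The fraction of pixels with $|r|\ge\frac12-\kappa$ tends to $2\kappa$. For large $m$, some pixel therefore has $|\hat u-g|\ge\frac{1-s}2-\kappa$. Let $s\searrow\exp(-1/\gamma)$ and $\kappa\searrow0$. □

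*Remark 2* (i) Rounding the corners of $\varphi$ in (15) preserves H2–H4 and changes $\hat u$ arbitrarily little. For $R=2$ the result is a model of [1] with the neighborhood $\mathcal N4$. On these ramps, no regularizer on $2\times2$ windows satisfying H2–H4 improves on that family in the orders above or in the limit of Corollary 1.

(ii) For that family the best constant is explicit. Take the ramp (14) with $R=2$ and $W\ge2b$. Take any $\mathcal N4$ model of [1] with $4\beta\le\psi'(b)$ that satisfies H1 with $\alpha=1$. Multiply its optimality condition by $\operatorname{sign}e$, as in [3], and sum over the pixels. Pairs with equal values of $f$ contribute at most zero, and each of the $n/W$ other pairs contributes at most $2\beta$. Hence $\sum_x|\psi'(e[x])|\le2\beta n/W$, and

$$\|e\|_1\le\frac{bn}{2W}=\frac{2b}W\|f-g\|_1.$$

For $b=1/2$, such a model removes at most the fraction $1/W$ of the mean absolute error. By Theorem 4(a) with $p=2$, this fraction is the exact supremum.

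## 6 Conclusions and Open Questions

An image-independent error bound limits the smoothing that a local convex model can perform. Under H0–H4 with fixed $b$, a fixed share of the quantization error on wide plateaus can be removed only if $p$ is at least of order $\ln(W/R)$. On ramps, simple pairwise regularizers attain this threshold. Within the class, isotropic, higher order and learned regularizers do not move it.

The constants in Theorems 1–3 are not optimized, so these results are informative only for large $W/R$. We do not know whether $R_*$ can always be replaced by $R$. If it cannot, a regularizer could profit from the fact that H4 is required only on digital images. It is also open whether the factor $L$ in Theorem 3 can be removed, and whether that theorem extends to the other data terms. Nonconvex regularizers and regularizers that depend on $f$ are not covered by our arguments.

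## References

1. Baus, F., Nikolova, M., Steidl, G.: Fully smoothed ℓ₁-TV models: bounds for the minimizers and parameter choice. J. Math. Imaging Vis. **48**, 295–307 (2014)
2. Brezis, H.: Semilinear equations in $\mathbb R^N$ without condition at infinity. Appl. Math. Optim. **12**, 271–282 (1984)
3. Brezis, H., Strauss, W.A.: Semi-linear second-order elliptic equations in $L^1$. J. Math. Soc. Japan **25**, 565–590 (1973)
4. Chatterjee, S., Ghoshal, D.: Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287 (2026)
5. Gehring, F.W.: The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. Acta Math. **130**, 265–277 (1973)
6. Goujon, A., Neumayer, S., Bohra, P., Ducotterd, S., Unser, M.: A neural-network-based convex regularizer for inverse problems. IEEE Trans. Comput. Imaging **9**, 781–795 (2023)
7. Jacques, L., Hammond, D.K., Fadili, J.M.: Dequantizing compressed sensing: when oversampling and non-Gaussian constraints combine. IEEE Trans. Inf. Theory **57**, 559–571 (2011)
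8. Kirisits, C., Scherzer, O., Setterqvist, E.: Invariant φ-minimal sets and total variation denoising on graphs. arXiv:1807.10514 (2018)
9. Nikolova, M., Steidl, G.: Fast ordering algorithm for exact histogram specification. IEEE Trans. Image Process. **23**, 5274–5283 (2014)
10. Nikolova, M., Wen, Y.-W., Chan, R.: Exact histogram specification for digital images using a variational approach. J. Math. Imaging Vis. **46**, 309–325 (2013)
11. Strong, D., Chan, T.: Edge-preserving and scale-dependent properties of total variation regularization. Inverse Probl. **19**, S165–S187 (2003)
12. Zhang, T.: Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270 (2026)
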